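# Vantage Point Trees and the Spectrum of a Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask why the vantage point tree (vp-tree) can prune effectively on data of very high dimension. We bound the rate at which its cells shrink by the eigenvalues of the distance matrix or, in Euclidean space, of one global covariance matrix. The bounds do not involve the representational dimension.

In any finite metric space, a ternary tree with sampled vantage points places most points, after $O(k)$ levels, in cells whose radius is of the order of a spectral residual $\Delta(k)$. If a small set of outliers is removed first, this holds for every choice of vantage points. It then holds for binary trees too, with a loss of powers of $\log\log n$.

For exact best-first search, with data and query drawn independently from one distribution, we obtain the following expected costs for every choice of vantage points. On Gaussian data with eigenvalues of order $j^{-\alpha}$, $\alpha>1$, in any dimension at least $\log n$, trees of fixed degree three or more cost $O(n^{1-c})$. Binary trees cost $O(n^{1-1/(\log\log n)^C})$. Once the dimension exceeds $C\log n$, every exact method that relies only on the metric axioms costs $n^{\Omega(1)}$ on such data. On uniform hypercubes of dimension $D\to\infty$ with $D=o(\log n)$, trees of suitable degree cost $n^{o(1)}$.

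**Keywords** — Metric Space, Nearest Neighbor, Vantage Point Tree, Intrinsic Dimension, Vector Quantization, Ellipsoid Method.

## 1 Introduction.

The vp-tree of Yianilos [1], found independently by Uhlmann [2], divides a database by distance from one of its members and then recurses. It uses no coordinates and is built with $O(n\log n)$ metric evaluations. Trees of higher degree are suggested in [1] and developed in [3].

A central aim of [1] was a method that responds to the intrinsic dimension of untransformed data. In its most striking experiment, the tree searched image fragments with 2,500 coordinates while visiting about a fifth of the database. The kd-tree gained little even on much smaller fragments. The theorems of [1] concern a sufficiently small search radius, and do not explain this behavior.

We give an explanation in terms of eigenvalues. Let $\sigma_j$ be the eigenvalues of the $n\times n$ distance matrix divided by $n$. For $k\ge1$ choose $\varepsilon$ with $\sum_j\log(1+|\sigma_j|/\varepsilon)=k$, and put $\Delta(k)=k\varepsilon$. If the eigenvalues decay like $j^{-\alpha}$ with $\alpha>1$, then $\Delta(k)=O(k^{1-\alpha})$. We show that $O(k)$ levels of a ternary tree with sampled vantage points put most points in cells of radius $O(\Delta(k))$. The construction only compares distances, so the bound also applies to every increasing transform of the metric. It yields polynomial savings for exact search on Gaussian data with a power-law spectrum, however large the dimension.

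We now review earlier work.

Karger and Ruhl [4], Krauthgamer and Lee [5], and Beygelzimer, Kakade and Langford [6] design metric structures whose cost bounds are exponential in a growth or doubling dimension. Our hypotheses do not bound these dimensions, and our subject is the existing vp-tree.

The closest work is that of Dasgupta and Freund [7]. They show that a random projection split reduces the average squared diameter of a cell by a factor $1-c/d$, provided the covariance of that cell is concentrated in $d$ directions. Verma, Kpotufe and Dasgupta [8] treat principal direction and 2-means trees similarly. These results need coordinates, and a hypothesis on every cell the construction meets. We make one hypothesis at the root, allow non-Euclidean metrics, and bound the cost of exact search. Abdullah et al. [9] analyze spectral search algorithms for low-dimensional data with Gaussian noise, also using coordinates.

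Pestov [10] proves superpolynomial lower bounds for metric trees when the intrinsic dimension is superlogarithmic. Bazzani and Dasgupta [11] give upper and lower bounds for kd-trees in growing dimension. Dong, Marynych and Molchanov [12] study the leftmost path of a vp-tree with prescribed radii.

Our proofs borrow from two areas. For degree three or more we adapt the deep and parallel cuts of the ellipsoid method [13]. As in [14], it matters that cuts are made only in directions where the ellipsoid is wide. The log-determinant that measures our budget is the information gain of [15]. For binary trees we encode a path by the mistakes of online learners, an idea from [17, 18], using a variant of the second-order perceptron [16].

Section 2 bounds the size of cells, and §3 turns these bounds into search costs. Section 4 treats hypercubes and Gaussian data, and proves the lower bound.

## 2 Cell Size and the Spectrum.

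**2.1 Notation.** The database $X$ consists of $n\ge16$ points of a space with metric $d$. Logarithms are natural unless marked. The letters $c,C$ denote positive constants that may change from line to line.

In a *vp-tree of degree* $m\ge2$, each node $v$ has a *cell* $X_v$ and a vantage point $p_v\in X_v$. The root's cell is $X$. The points of $X_v\setminus\{p_v\}$ are sorted by distance from $p_v$, with ties broken arbitrarily. They are cut into $m$ consecutive groups whose sizes differ by at most one, and the nonempty groups are the cells of the children. Thus nodes correspond to database points. A cell at depth $t$ has at most $1+(n-1)/m^t$ points, and the depth is at most $\log_m n+1$.

Unless we say otherwise, vantage points are chosen in any manner that does not depend on the query.

**Definition 1** *Fix $R>0$. The root is $R$-live. Any other node is $R$-live if its parent is, and some point of its cell is farther than $R$ from the parent's vantage point.*

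The cell of a node that is not live lies within distance $R$ of an ancestor's vantage point. Our goal is to show that few nodes are live.

**2.2 Gaussian Descriptions.** The following device is used only in the analysis. Let $\psi$ be an increasing bijection of $[0,\infty)$, and let KL denote relative entropy.

**Definition 2** *A description of $X$ with capacity $K\ge1$ and resolution $\rho>0$ consists of nondegenerate Gaussian measures $G$ and $G_x$ ($x\in X$) on some $\mathbb R^M$, and affine functions $f_p$ ($p\in X$), such that for all $p,x\in X$:*

1. *$\mathbb E_{G_x}f_p=\psi(d(p,x))$;*
2. *$\operatorname{Var}_{G_x}f_p\le\rho\,(\rho+\psi(d(p,x)))/K$;*
3. *$\mathrm{KL}(G_x\|G)\le K$.*

We construct descriptions from eigenvalues in §2.6 and §2.7. Recall that if $G$ is standard, and $G_x$ has mean $\bar z_x$ and covariance $Q_x$, then

$$2\,\mathrm{KL}(G_x\|G)=|\bar z_x|^2+(\operatorname{tr}Q_x-M-\log\det Q_x),\tag{2.1}$$

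and both terms are nonnegative.

**2.3 Trees of Degree Three or More.** When a line is cut into three intervals, either the middle one is short or an outer one avoids a neighborhood of the origin. In both cases one piece is better described by a new Gaussian. Put $\theta_m=\min(7,\,m-0.03)$.

**Lemma 1** *Let $X$ have a description, and let $m\ge3$ and $p\in Y\subseteq X$. Suppose that $S=\max_{x\in Y}\psi(d(p,x))\ge200m^2\rho$, and that a nondegenerate Gaussian $H$ satisfies $\mathrm{KL}(G_x\|H)\le K$ for all $x\in Y$. Cut $Y\setminus\{p\}$ by distance from $p$ into at most $m$ nonempty consecutive groups $Y_i$.*

*Then there are nondegenerate Gaussians $H_i$ and weights $\omega_i\in(0,1]$ with $\sum_i\omega_i\le\theta_m$ and*

$$\mathrm{KL}(G_x\|H_i)\le\mathrm{KL}(G_x\|H)+\log\omega_i\qquad(x\in Y_i).$$

Proof: Let $f_p$ have mean $\mu$ and variance $\sigma^2$ under $H$. By (2.1) and Cauchy–Schwarz, $|\mathbb E_{G_x}f_p-\mu|\le\sigma\sqrt{2K}$ on $Y$. These expectations include $0$, at $x=p$, and also $S$. Hence $\sigma^2\ge S^2/(8K)$.

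Put $y=(f_p-\mu)/\sigma$ and $y_x=\mathbb E_{G_x}y$. For $x\in Y$,

$$\operatorname{Var}_{G_x}y\le16\rho/S\le\nu:=1/(12m^2).$$

Let $J_i$ be the smallest interval containing the values $y_x$, $x\in Y_i$. These intervals have disjoint interiors. Let $h_i$ be the point of $J_i$ nearest to $0$.

For $s>0$, multiply the density of $H$ by the ratio of the $N(h_i,s^2)$ and $N(0,1)$ densities evaluated at $y$. The result is a nondegenerate Gaussian. Replacing $H$ by it lowers the divergence of $G_x$ by exactly

$$-\log s+\frac{y_x^2}{2}-\frac{(y_x-h_i)^2}{2s^2}-\frac{s^{-2}-1}{2}\operatorname{Var}_{G_x}y .$$

Let $x\in Y_i$. For $s=1$ this is $y_xh_i-h_i^2/2\ge h_i^2/2$. For $s^2=|J_i|^2+\nu$ it is at least $-\log s+h_i^2/2-1/2$. Taking the better choice, we may set

$$\omega_i=e^{-h_i^2/2}\min\Bigl(1,\sqrt{e(|J_i|^2+\nu)}\Bigr).$$

Now $J_i$ has a subinterval of length $\min(|J_i|,e^{-1/2})$ containing $h_i$, and on it $|u|\le|h_i|+e^{-1/2}$. Therefore

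$$\sum_i\omega_i\le\sqrt e\int_{\mathbb R}e^{-(|u|-e^{-1/2})_+^2/2}\,du+m\sqrt{e\nu}=2+\sqrt{2\pi e}+\sqrt{e/12}<7 .$$

It remains to prove the bound $m-0.03$. This is clear if there are fewer than $m$ groups, so consider the first three intervals. If $J_2\subseteq[-\frac14,\frac14]$, then $\omega_2\le\sqrt{e(1/4+1/108)}<0.85$. Otherwise $|h_1|>\frac14$ or $|h_3|>\frac14$, and the corresponding weight is below $e^{-1/32}<0.97$. □

**Theorem 1** *Let $X$ have a description with capacity $K$ and resolution $\rho$. Let $m\ge3$ and $\psi(R)\ge200m^2\rho$. Every vp-tree of degree $m$ on $X$ has at most $e^K\theta_m^t$ $R$-live nodes at depth $t$. In all it has at most*

$$9e^Kn^{\beta_m},\qquad\text{where }\beta_m=\log_m\theta_m<1.$$

Proof: We give each live node a Gaussian $H_v$ and a weight $W_v\le1$ such that $\mathrm{KL}(G_x\|H_v)\le K+\log W_v$ on $X_v$. The root gets $G$ and weight $1$. A node with a live child satisfies the hypotheses of Lemma 1. Its live children get the Gaussians $H_i$ and the weights $W_v\omega_i$.

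The weights at depth $t$ sum to at most $\theta_m^t$. Each is at least $e^{-K}$, since divergences are nonnegative. This proves the first claim. For the second, sum over $t\le\log_mn+1$ and use $\theta_m^2/(\theta_m-1)<9$. □

**2.4 Binary Trees.** A single cut through the center of $H$ gains nothing in the argument above, so degree two needs a different proof. We will show that the path to a live node can be compressed.

**Lemma 2** *Let each node of a binary tree carry a vector, and let the edges to its children carry distinct signs. Fix $t\ge1$, $\ell\ge\log_2t+2$, $\Lambda\ge64$ and $\Gamma\ge1$. Consider paths of $t$ edges from the root. Write $s_i$ for the sign of the $i$th edge, and $w_i$ for the vector at the node it leaves. At most $\exp\bigl(C(\ell^2t/\Lambda+\ell\Lambda\Gamma)\bigr)$ paths, with $C$ absolute, satisfy both conditions below.*

1. *$\log\det\bigl(\mathrm{Id}+\frac{16}{\Lambda}\sum_iw_iw_i^T\bigr)\le\Gamma$.*
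2. *For each $j\le t$ there is $z_j$ with $|z_j|\le1$, $|\langle w_j,z_j\rangle|\ge\frac12$, and $0\le s_i\langle w_i,z_j\rangle\le1$ for all $i<j$.*

Proof: We encode the signs of such a path. Put $b=\Lambda/16$, $L=\lceil\log_2t\rceil$ and $V_l=2^{L-l}b$. In successive rounds we construct index sets $\{1,\dots,t\}=T_0\supseteq\dots\supseteq T_L$ with

$$\sum_{i\in T_l,\ i<j}\langle w_i,z_j\rangle^2\le V_l\quad\text{for all }j.\tag{2.2}$$

This holds for $l=0$.

*Novel indices.* In round $l$ write $V=V_l$ and $A_j=b\,\mathrm{Id}+\sum_{i\in T_l,\,i<j}w_iw_i^T$. Then $z_j^TA_iz_j\le2V$ for $i\le j$. Call $i\in T_l$ *novel* if $w_i^TA_i^{-1}w_i>1/\Lambda$. Each novel index multiplies the determinant by more than $1+1/\Lambda$, so a round has at most $2\Lambda\Gamma$ of them. We record their signs directly.

In round $L$ every index is novel, since otherwise $\langle w_j,z_j\rangle^2\le2b/\Lambda=1/8$.

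*Learners.* In a round $l<L$, let $U$ initially consist of the indices of $T_l$ that are not novel. Suppose some $j$ satisfies

$$\sum_{i\in U,\ i<j}\langle w_i,z_j\rangle^2>V/2 .$$

Terms with $|\langle w_i,z_j\rangle|\le t^{-1/2}$ contribute at most $1\le V/4$. In the others, $|\langle w_i,z_j\rangle|$ falls in one of at most $\ell$ ranges $(2\eta,4\eta]$, with $\eta=\frac14,\frac18,\dots$. So one range contains $F\ge V/(64\ell\eta^2)$ indices. Fix its $\eta$.

We create a learner that passes through the indices $i\in U$, $i<j$, in order. It holds a vector $u$, initially zero, and predicts

$$\hat y_i=\eta\Lambda\,w_i^TA_i^{-1}u .$$

If $|\hat y_i-\langle w_i,z_j\rangle|>\eta$, it is *corrected*: we add $\pm w_i$ to $u$, using the sign of $\langle w_i,z_j\rangle-\hat y_i$. To count corrections, consider

$$\Phi=\langle u,z_j\rangle-\tfrac12\eta\Lambda\,u^TA_i^{-1}u\ \le\ \frac{z_j^TA_iz_j}{2\eta\Lambda}\ \le\ \frac{V}{\eta\Lambda}.$$

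Initially $\Phi=0$. Growth of $A_i$ does not lower it. A correction raises it by at least $\eta-\frac12\eta\Lambda\,w_i^TA_i^{-1}w_i\ge\eta/2$. So there are at most $2V/(\eta^2\Lambda)$ corrections.

We write one record $(l,j,\eta)$ for the learner. For each correction we write a record giving $i$, the sign added, and $s_i$. Since $V/(\eta^2\Lambda)\ge1$, the number of records is at most

$$3V/(\eta^2\Lambda)\le192\,\ell F/\Lambda .$$

The learner *claims* $i$ if it is corrected there or if $|\hat y_i|>\eta$. At a claimed index with no correction, $\hat y_i$ has the same sign as $\langle w_i,z_j\rangle\ne0$, and that sign is $s_i$. All $F$ indices in the chosen range are claimed.

Remove the claimed indices from $U$ and repeat. When no such $j$ remains, set $T_{l+1}=U$. Then (2.2) holds for $l+1$.

*Decoding.* Suppose $s_1,\dots,s_{i-1}$ are known, together with the round that disposed of each. This determines $w_i$, the matrix $A_i$ of every round, and the state of every learner. Pass $i$ through the rounds in order. If it is novel, read the next directly recorded sign. Otherwise offer it to those learners of the round that have $i<j$, in order of creation. The first to claim it supplies $s_i$. If none does, go to the next round. So the code determines the path.

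*Length.* The claimed sets are disjoint, so there are at most $192\ell t/\Lambda$ records, each of $O(\ell)$ bits. At most $2\ell\Lambda\Gamma$ signs are recorded directly. □

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $X$ have a description with capacity $K$ and resolution $\rho$. Put $\ell=\log_2(\log_2n+1)+2$, and let $\psi(R)\ge C\ell\rho$. Every binary vp-tree on $X$ has at most $2^{t/2}e^{C\ell^4K}$ $R$-live nodes at depth $t$, and at most $\sqrt n\,e^{C\ell^4K}$ in all.*

Proof: Choose coordinates in which $G$ is standard. At an internal node let $S_v=\max_{x\in X_v}\psi(d(p_v,x))$. Let $\mu_v\in[0,S_v]$ be a threshold with the values $\psi(d(p_v,x))$ of the inner group at or below it, and those of the outer group at or above it. Give the inner edge the sign $-$ and the outer edge the sign $+$. Write

$$\frac{f_{p_v}-\mu_v}{S_v}=\langle a_v,\cdot\rangle+c_v,\qquad w_v=(2\sqrt K\,a_v,\ \sqrt2\,c_v),\qquad \hat z_x=\Bigl(\frac{\bar z_x}{2\sqrt K},\ \frac1{\sqrt2}\Bigr).$$

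By (2.1), $|\hat z_x|\le1$. For $x\in X_v$ we have

$$\langle w_v,\hat z_x\rangle=\bigl(\psi(d(p_v,x))-\mu_v\bigr)/S_v\in[-1,1].$$

The values at $p_v$ and at the farthest point of $X_v$ differ by $1$, so one of them has magnitude at least $\frac12$. That point supplies the vector $z_j$ in condition 2 of Lemma 2.

For condition 1, take a path to a live node at depth $t$, and a point $x$ of its cell. Every $S_i$ on the path exceeds $\psi(R)\ge\rho$. Hence $a_i^TQ_xa_i\le2\rho/(K\psi(R))$.

The upper left block of the matrix in condition 1 is $B=\mathrm{Id}+\frac{64K}{\Lambda}\sum_ia_ia_i^T$. Applying $\log u\le u-1$ to the eigenvalues of $Q_xB$, and then (2.1), gives

$$\log\det B\le\operatorname{tr}(Q_xB)-M-\log\det Q_x\le2K+\frac{128\,t\rho}{\Lambda\psi(R)} .$$

Also $|c_i|\le1+\sqrt{2K}\,|a_i|$. So the last diagonal entry is at most $1+t+2\operatorname{tr}(B-\mathrm{Id})\le(t+2)\det B$. The full determinant is at most $\det B$ times this entry. We may therefore take

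$$\Gamma=4K+\frac{256\,t\rho}{\Lambda\psi(R)}+\log(t+2).$$

By Lemma 2, the logarithm of the number of live nodes at depth $t$ is

$$O\bigl(\ell^2t/\Lambda+\ell t\rho/\psi(R)+\ell\Lambda(K+\ell)\bigr).$$

Take $\Lambda$ to be a large multiple of $\ell^2$. If $\psi(R)$ is at least a large multiple of $\ell\rho$, the first two terms total at most $(t\log2)/2$. The third is $O(\ell^4K)$. Summing over $t\le\log_2n+1$ completes the proof. □

**2.5 Sampled Vantage Points.** A database may contain outliers that no good description covers. These do little harm when vantage points are sampled. Call a rule *$s$-sampled* if at each node it draws $s$ independent uniform points of the cell and selects one of them in any way. Selection by greatest spread among $s$ such candidates, as in [1], is an example.

**Theorem 3** *Let $X_0\subseteq X$ have a description with capacity $K$ and resolution $\rho$. Let $m\ge3$, $\psi(R)\ge200m^2\rho$ and $m^t\le n$. In a tree of degree $m$ on $X$ built by an $s$-sampled rule, the expected number of points in $R$-live cells at depth $t$ is at most*

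$$2s\,|X\setminus X_0|+2n\,e^{K-t/(70m)} .$$

Proof: Call a cell *dirty* if at least a fraction $1/(2s)$ of it lies outside $X_0$. The maximal dirty cells are disjoint, so they hold at most $2s|X\setminus X_0|$ points. Discard their subtrees.

Assign Gaussians and weights to the remaining live nodes as in Theorem 1, requiring the divergence bound only on $Y=X_v\cap X_0$. Again every weight is at least $e^{-K}$. At each such node, $p_v\in X_0$ with conditional probability at least $\frac12$. There are three cases.

- If $p_v\notin X_0$, the children inherit the parent's Gaussian and weight. The total weight grows by a factor of at most $m$.
- If $p_v\in X_0$ and some point of $Y$ is farther than $R$ from it, apply Lemma 1 to $Y$. The factor is at most $m-0.03$.
- Otherwise more than half of $X_v$ lies within $R$ of $p_v$, so the innermost group is empty or not live. The other children inherit, and the factor is at most $m-1$.

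The expected weight at depth $t$ is thus at most $(m-0.015)^t$. Each cell there has at most $2n/m^t$ points, and the bound follows. □

**2.6 The Spectrum of a Metric Space.** Let $\sigma_1,\dots,\sigma_n$ be the eigenvalues of the symmetric matrix $(\psi(d(p,x))/n)_{p,x\in X}$, in order of decreasing magnitude. As in §1, put $\Delta(k)=k\varepsilon$, where $\sum_j\log(1+|\sigma_j|/\varepsilon)=k$.

Splitting the sum after any index $j$ gives

$$\Delta(k)\le\max\Bigl(2\sum_{i>j}|\sigma_i|,\ \frac{k|\sigma_1|}{e^{k/(2j)}-1}\Bigr).$$

So $\Delta$ falls exponentially until it reaches the size of the spectral tail.

**Theorem 4** *Let $X$ be any finite metric space, $k\ge1$ and $0<\delta<1$. Some subset of at least $(1-\delta)n$ points has a description with capacity $2k$ and resolution $2\Delta(k)/\delta$.*

*Consequently, let $\psi(R)=3600\,\Delta(k)/\delta$ and $210(2k+\log(2/\delta))\le t\le\log_3n$. In a ternary tree on $X$ built by an $s$-sampled rule, the expected fraction of points in $R$-live cells at depth $t$ is at most $(2s+1)\delta$.*

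Proof: Write $\psi(d(p,x))=\sum_j\sigma_ju_j(p)u_j(x)$, where each eigenvector $u_j$ has mean square $1$. Put

$$a_j=|\sigma_j|/\varepsilon,\qquad b_j=\frac{a_j}{1+a_j},\qquad g(x)=\sum_jb_ju_j(x)^2 .$$

Since $b_j\le\log(1+a_j)$, the mean of $g$ is at most $k$. So $X_0=\{x:g(x)\le k/\delta\}$ has at least $(1-\delta)n$ points.

Work in $\mathbb R^n$. Let $G$ be centered, with independent coordinates of variance $(1+a_j)^2$. Let $G_x$ have identity covariance and mean coordinates $\operatorname{sgn}(\sigma_j)\sqrt{\delta a_j(1+a_j)}\,u_j(x)$. Let

$$f_p(z)=\varepsilon\delta^{-1/2}\sum_j\sqrt{b_j}\,u_j(p)z_j .$$

Then $\mathbb E_{G_x}f_p=\psi(d(p,x))$. With $K=2k$ and $\rho=2k\varepsilon/\delta$, we have on $X_0$

$$\operatorname{Var}_{G_x}f_p=\varepsilon^2g(p)/\delta\le\rho^2/K,\qquad \mathrm{KL}(G_x\|G)\le\sum_j\log(1+a_j)+\delta g(x)/2\le K .$$

The last claim follows from Theorem 3. □

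Theorems 1 and 2 also apply to every tree built on $X_0$ alone. No embedding of $X$ has been assumed, and the eigenvalues may have either sign.

**2.7 Euclidean Databases.** Here we take $\psi(u)=u^2$. For a positive semidefinite matrix $\Sigma$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, write $I(\varepsilon)=\sum_j\log(1+\lambda_j/\varepsilon)$.

**Lemma 3** *Let $X\subset\mathbb R^N$, $\varepsilon>0$ and $L\ge1$. Suppose $x^T(\Sigma+\varepsilon\,\mathrm{Id})^{-1}x\le L$ for all $x\in X$. Then for every*

$$K\ge I(\varepsilon)/2+\log(1+\lambda_1/\varepsilon)+L+1,$$

*$X$ has a description with capacity $K$ and resolution $4\varepsilon K$.*

Proof: Take independent $\xi\sim N(0,\varepsilon\,\mathrm{Id})$ and $\xi_0\sim N(0,\varepsilon^2)$. Let $G_x$ be the law of

$$(x+\xi,\ |x|^2+2\langle x,\xi\rangle+\xi_0).$$

Put $f_p(z,z_0)=z_0-2\langle p,z\rangle+|p|^2$. Under $G_x$ this equals $|x-p|^2+2\langle x-p,\xi\rangle+\xi_0$. Its variance is $4\varepsilon|x-p|^2+\varepsilon^2$, so conditions 1 and 2 hold.

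Let $G=N(0,\Sigma+\varepsilon\,\mathrm{Id})\times N(0,T^2)$, where $T=3L(\lambda_1+\varepsilon)$. By the chain rule for relative entropy,

$$\mathrm{KL}(G_x\|G)\le\frac{I(\varepsilon)+L}{2}+\log\frac T\varepsilon+\frac{|x|^4+4\varepsilon|x|^2+\varepsilon^2}{2T^2}-\frac12 .$$

Both $|x|^2$ and $\varepsilon$ are at most $T/3$, so the last two terms have a negative sum. Finally, $\log 3L\le L/2+1$. □

## 3 Searching the Tree.

As in [1], each non-root node stores the interval spanned by the distances from its parent's vantage point $p$ to its cell. For a query $q$, the node's *gap* is the distance from $d(q,p)$ to this interval. No point of the cell is nearer to $q$ than the gap.

For exact search we use best-first order [19].

**Algorithm 1** *Returns a nearest neighbor of $q$.*

```
radius := ∞; queue := {root, with key 0};
while the queue holds a node with key < radius
    remove a node v of least key; evaluate d(q, p_v);
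    if d(q, p_v) < radius then radius := d(q, p_v); best := p_v;
    insert each child u of v with key max(key(v), gap(u));
return best;
```

We also consider the search of [1] with *tolerance* $R$. It may proceed in any order, and enters a node only if the gap is less than the current radius minus $R$. Its answer is within an additive $R$ of the best.

The *cost* of a search is the number of metric evaluations, which equals the number of nodes visited. Write $\tau$ for the distance from $q$ to its nearest neighbor.

**Theorem 5** *For every vp-tree, every query and every $R>0$:*

1. *Search with tolerance $R$ visits only $R$-live nodes.*
2. *If Algorithm 1 visits a node $v$ that is not $R$-live, then $d(q,p_v)\le\tau+2R$.*

Proof: Suppose $v$ is not live. Then $v$ or one of its ancestors, say $u$, has its cell within $R$ of its parent's vantage point $p$. So the gap of $u$ is at least $d(q,p)-R$. Once $p$ is evaluated, the current radius is at most $d(q,p)$. This proves the first claim.

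Algorithm 1 removes only nodes of key at most $\tau$. Indeed, until a nearest neighbor is found, the queue holds a node whose cell contains one. Afterwards the radius equals $\tau$. So a visit to $v$ implies $d(q,p)\le\tau+R$, and the second claim follows. □

Thus the live-node bounds of Theorems 1 and 2 are worst-case bounds for search with tolerance $R$. They hold for every query in any metric space containing $X$.

## 4 Selected Settings.

In this section the database points and the query are independent samples from a distribution $P$. Upper bounds refer to Algorithm 1, and hold for every rule for choosing vantage points.

**4.1 Hypercubes.** The next theorem applies to the uniform distribution on a $D$-dimensional cube inscribed in the unit ball, with $A=\sqrt{\pi e/2}$. It is unchanged by isometric embedding into a larger space.

**Theorem 6** *Let $P$ be supported in the unit ball of $\mathbb R^D$, where $D\le\log n$. Suppose $P(B(x,r))\le(Ar)^D$ for all $x,r$. A vp-tree of degree $m=\lceil\exp\sqrt{(\log n)/D}\,\rceil$ has expected search cost at most*

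$$n^{2/D}\exp\bigl(C\sqrt{D\log n}\bigr),$$

*where $C$ depends only on $A$.*

Proof: Put $\kappa=(\log n)/D$. Let $u$ run through $1,\frac12,\frac14,\dots$, ending at the first value $u_*\le n^{-1/D}$. Apply Lemma 3 with $\Sigma=\mathrm{Id}/D$, $\varepsilon=u^2/D$ and $L=D$. We may take

$$K=(D/2+1)\log(1+u^{-2})+D+1=O(D\kappa).$$

By Theorem 1, at radius $R_u=Cm\sqrt\kappa\,u$ there are at most $C^Du^{-D-2}n^{\beta_m}$ live nodes.

Count every $R_1$-live node as visited. Classify each other node by the least $u$ for which it is not $R_u$-live. Class $u$ has at most $C^Du^{-D-2}n^{\beta_m}$ members. For $u>u_*$ this holds because its members are $R_{u/2}$-live. For $u=u_*$ it holds because $n\le u_*^{-D}$.

By Theorem 5, a visited member of class $u$ lies within $4R_u$ of $q$, or within $2\tau$ of $q$. Given the tree, the first event has probability at most $(4AR_u)^D$. Summing over all classes, these visits contribute at most $(Cm\sqrt\kappa)^Dn^{\beta_m+2/D}$.

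For the second event, let $\tau'$ be the distance from $q$ to the nearest of $n-1$ samples. The expected number of database points within $2\tau$ of $q$ is at most $n\,\mathbb E(2A\tau')^D$. For any $n$ points of the unit ball, the open balls with half their nearest neighbor distances as radii are disjoint and lie in $B(0,2)$. Exchangeability then gives $\mathbb E(\tau')^D\le4^D/n$. So these visits contribute at most $(8A)^D$.

Finally, $\beta_m\le(\log7)/\sqrt\kappa$ and $\log m=O(\sqrt\kappa)$. □

The cost is $n^{o(1)}$ when $D\to\infty$ and $D=o(\log n)$. Polynomial savings persist up to $D=c\log n$, and this range is optimal up to the constant. For a cube with $D\ge C\log n$, Hoeffding's inequality puts all distances within a factor less than two of each other with high probability. Every gap is then less than $\tau$, so nothing is pruned.

**4.2 Gaussian Data.** Gaussians with decaying spectra are standard models of sampled signals and images. A Brownian path, for example, has $\lambda_j$ of order $j^{-2}$. We say that $P=N(0,\Sigma)$ on $\mathbb R^N$ has a *power-law spectrum* if

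$$aj^{-\alpha}\le\lambda_j\le j^{-\alpha}\qquad(1\le j\le N)$$

for constants $a>0$ and $\alpha>1$. The eigenvectors are arbitrary.

**Theorem 7** *Let $P=N(0,\Sigma)$ on $\mathbb R^N$.*

1. *For each degree $m\ge3$ there are $c,C>0$, depending only on $m$, with the following property. If $P(B(0,r))\ge n^{-c}$, the expected search cost is at most $Cn^{1-c}+nP(B(0,Cr))$.*
2. *Suppose $P$ has a power-law spectrum and $N\ge\log n$. The expected cost is $O(n^{1-c})$ for $m\ge3$, and $O(n^{1-1/(\log\log n)^C})$ for $m=2$. The constants depend only on $m,a,\alpha$.*

Proof: *Small balls.* For every center $x$ and $Y\sim P$ we have $\mathbb Ee^{-|Y-x|^2/(2\varepsilon)}\le e^{-I(\varepsilon)/2}$. Hence

$$P(B(x,r))\le\exp\bigl(r^2/(2\varepsilon)-I(\varepsilon)/2\bigr).\tag{4.1}$$

Taking $\varepsilon=\lambda_j>0$, for which $I(\varepsilon)\ge j\log2$, gives

$$P(B(x,r))\le e^{-j/4}\quad\text{whenever } r^2\le j\lambda_j/10.\tag{4.2}$$

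*A description.* Suppose that $1\le k\le\log n$ and

$$I(r^2/k)\le3k.\tag{4.3}$$

Put $\varepsilon=r^2/k$ and $g(x)=x^T(\Sigma+\varepsilon\,\mathrm{Id})^{-1}x$. Then $g(Y)=\sum_jb_j\xi_j^2$ with independent standard normal $\xi_j$, where $b_j\le1$ and $\sum_jb_j\le3k$. So

$$\mathbb Ee^{g(Y)/4}=\prod_j(1-b_j/2)^{-1/2}\le e^{3k/2}.\tag{4.4}$$

With probability at least $1-2n^{-2}$, the database points and the query therefore all satisfy $g\le18\log n$. Multiply both $\Sigma$ and $\varepsilon$ by $18(\log n)/k$, and apply Lemma 3 with $L=k$. On this event the $n+1$ points have a description with

$$K=7k,\qquad\rho=504\,r^2(\log n)/k .$$

*The cost.* Let $R$ be the radius, and $E$ the bound on live nodes, given by Theorem 1 or Theorem 2 for $n+1$ points with this description. In any tree on these points, the point at a node that is not live has another point within $R$. Exchangeability gives

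$$\Pr(\tau>R)\le E/(n+1)+2n^{-2}.\tag{4.5}$$

The actual tree also has at most $E$ live nodes on the event above. So by Theorem 5 the expected cost is at most

$$2E+1+n\sup_xP(B(x,3R)).\tag{4.6}$$

The supremum is attained at $x=0$, by Anderson's inequality [20].

*Part 1.* Take $k=c\log n$ with $c=(1-\beta_m)/8$. We may assume $k\ge1$, since bounded $n$ is absorbed in $C$. By (4.1), the hypothesis implies (4.3). Then $E=O(n^{1-c})$ and $R=O(r)$, and (4.6) gives the claim.

*Part 2.* Here $I(\varepsilon)\le\int_0^\infty\log(1+u^{-\alpha}/\varepsilon)\,du=C\varepsilon^{-1/\alpha}$. So (4.3) holds with $r^2=Ck^{1-\alpha}$.

For $m\ge3$, take $k$ as in Part 1. Then $R^2=O((\log n)^{1-\alpha})$, and (4.2) applies to the radius $3R$ with $j=\lfloor c'\log n\rfloor$ for a small constant $c'$.

For $m=2$, take $k=c(\log n)/\ell^4$ with $c$ small. Then $E=O(n^{3/4})$ and $R^2=O(\ell^{4\alpha+1}(\log n)^{1-\alpha})$. Now (4.2) applies with $j=\lfloor(\log n)/\ell^{C}\rfloor$. In both cases (4.6) gives the claim. □

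Two comparisons help to place this result.

First, viewed as a vector quantizer, the ternary tree is optimal up to constant factors in depth and radius, for every Gaussian. Suppose $P(B(0,r))=e^{-k}$ with $k\ge1$. No ball of radius $r$ has greater mass, so covering most of the mass by such balls takes $\Omega(e^k)$ of them. On the other hand, (4.3) holds, and (4.4) gives $\Pr(g>10k)\le e^{-k}$. Lemma 3 describes the sample points with $g\le10k$, using $K=16k$ and $\rho=64r^2$. By Theorem 3, for $n\ge e^{Ck}$, an $s$-sampled tree reaches radius $340r$ in $O(k)$ levels, for all but an expected fraction $O(se^{-k})$ of the points.

Second, the kd-tree can fail completely here. The argument is that of [11, Theorem 1]. Suppose a power-law Gaussian has equal coordinate variances, as a stationary signal does, and $N\ge(\log n)^{\alpha+2}$. With high probability, every coordinate of every point is $O(\sqrt{\log(nN)/N})$. A cell bounded by the cuts of a balanced kd-tree constrains only $O(\log n)$ coordinates. Its squared distance from $q$ is therefore $O((\log n)^{-\alpha})$. By (4.2), $\tau^2\ge c(\log n)^{1-\alpha}$ with high probability. So every cell is visited.

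**4.3 The Cost of Certainty.** Yianilos observed that confirming a nearest neighbor often costs more than first encountering it. We show that a polynomial cost is unavoidable on power-law data.

A *metric algorithm* knows all distances within $X$. It learns about $q$ only by evaluating distances to points of $X$. Its answer must be correct in every metric consistent with what it has seen.

**Theorem 8** *Let $P$ have a power-law spectrum. There are $c,C>0$, depending only on $a$ and $\alpha$, such that if $N\ge C\log n$, then with probability $1-o(1)$ every metric algorithm makes at least $n^c$ evaluations.*

Proof: Call $y\in X$ *exposed* if $|d(q,p)-d(p,y)|<\tau$ for every $p\in X\setminus\{y\}$.

Suppose an exposed $y$ is not evaluated. Choose a positive $u<\tau$ that is at least all these differences. Redefine the distance from $q$ to each $x$ as the minimum of $u+d(y,x)$ and of $d(q,p)+d(p,x)$ over evaluated $p$. This is a metric, it agrees with the evaluations, and $y$ is its unique nearest neighbor. Hence at most one exposed point can remain unevaluated. We show that there are many.

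*Three typical events.* Put $h=(\log n)^{(1-\alpha)/2}$. There are radii $r_-=ch$ and $r_+=Ch$ such that the following two statements hold with probability $1-o(1)$.

(i) All distances in $X\cup\{q\}$ are at least $r_-$. This is (4.2) with $j=\lceil12\log n\rceil$ and a union bound.

(ii) $P(B(q,r_+))\ge n^{-1/2}$. Indeed, by (4.5) with $m=3$, a sample of size $\lfloor n^{1/4}\rfloor$ meets this ball with probability $1-o(1)$. It meets a ball of mass below $n^{-1/2}$ with probability at most $n^{-1/4}$.

Next let $M=\lceil A\log n\rceil$, with a constant $A$ to be chosen, and require $N\ge2M$. Write $x=(x',x'')$, where $x'$ holds the first $M$ eigencoordinates. Put $\Theta=2\sum_{j>M}\lambda_j$, which is of order $M^{1-\alpha}$.

For $b_j\ge0$, a sum $\sum_jb_j\xi_j^2$ is within $2|b|_2\sqrt v+2|b|_\infty v$ of its mean with probability at least $1-2e^{-v}$ [21]. Taking $v=3\log n$ gives, with probability $1-o(1)$:

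(iii) All pairs of distinct points in $X\cup\{q\}$ satisfy $\bigl||x''-y''|^2-\Theta\bigr|\le\eta\Theta$, where $\eta=O(A^{-1/2})$.

The radii $r_\pm$ do not depend on $A$. Fix $A$ so large that $\Theta\le r_+^2$ and $\eta<\min(\frac14,\ r_-/(32r_+))$. Then fix a constant $\delta\in(0,1]$ with $\sqrt{r_+^2+\Theta/2}\ge(1+\delta)r_+$.

*Many points are nearly nearest.* Given $q$ satisfying (ii), let $F(r)=P\{x:|x'-q'|\le r\}$. Define $r_0\le r_+$ by $F(r_0)=n^{-1-\delta/8}$, and put $r_1=\sqrt{r_0^2+\Theta/2}$. Then $r_1\ge r_0+\delta r_+$.

Gaussian measures are log-concave [22], so $\log F$ is concave. Since $F(2r_+)\ge n^{-1/2}$, we get

$$F(r_1)\ge F(r_0)\,n^{\delta/4}=n^{-1+\delta/8}.$$

With probability $1-o(1)$, then, at least $\frac12n^{\delta/8}$ database points satisfy $|y'-q'|\le r_1$, and none satisfies $|y'-q'|\le r_0$. With (iii), the latter gives

$$\tau\ge\sqrt{r_0^2+(1-\eta)\Theta}\ge r_1+\frac{\Theta}{16r_+}.$$

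*They are exposed.* By (i) and (iii), each distance $d(x,y)$ is within $\eta\Theta/r_-$ of $\sqrt{|x'-y'|^2+\Theta}$. The function $u\mapsto\sqrt{u^2+\Theta}$ is 1-Lipschitz. So if $|y'-q'|\le r_1$ and $p\ne y$, then

$$|d(q,p)-d(p,y)|\le r_1+2\eta\Theta/r_-<\tau .$$

Each of these points is exposed. □

## 5 Concluding Remarks.

The vp-tree computes no eigenvectors, yet its cells shrink at a rate governed by the spectrum. The reason is that a vantage point lies in its own cell. Its distance function therefore varies over the whole radius of the cell, and this forces every cut of a large cell into a direction in which the current Gaussian is wide. On power-law Gaussian data of high dimension, Theorems 7 and 8 place the cost of a ternary tree, and of the best metric algorithm, between $n^c$ and $n^{1-c}$.

These results have limits. The constants are large, so they do not predict the percentages measured in [1]. The exact search bounds use best-first order rather than depth-first order. Spectral decay is a sufficient condition, and we do not claim that it is necessary. The exponents in Theorems 7 and 8 do not match, and Theorem 8 says nothing about algorithms that use coordinates.

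For binary trees we lose powers of $\log\log n$, and so fall just short of a polynomial saving on power-law data. Whether this loss is real remains open.
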